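\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title[Batch sojourn time under Processor Sharing]{A short derivation of the Laplace transform of the batch sojourn time in the $M^{[X]}/M/1$ Processor Sharing Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We study the sojourn time of a whole batch in a stable $M^{[X]}/M/1$ processor sharing queue. For geometric batch sizes, Guillemin, Simonian, Nasri and Quintuna Rodriguez obtained its Laplace transform by inverting an infinite triangular system with hypergeometric coefficients. We give a shorter proof. For any batch size distribution, the transform conditioned on the size of the batch and on the number of jobs it finds is a single integral, built on the solution of a scalar differential equation. This is checked by differentiating one product. For geometric batches and a positive Laplace variable, the equation is solved by two exponentials, and we recover the formulas of those authors for the transform. They extend to the right half-plane by analytic continuation. For geometric batches we also obtain the mean sojourn time in closed form.
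\end{abstract}

\keywords{Batch arrivals; Processor sharing; Sojourn time; Laplace transform.}

\maketitle

\section{Introduction}

We consider a single server fed by a Poisson process of batches with rate $\rho>0$. The batch sizes are independent copies of a random variable $B\geq 1$, and we write $q_b=\P(B=b)$. Jobs have independent exponential service requirements with mean $1$, and the unit capacity of the server is divided equally among the jobs present. This is the $M^{[X]}/M/1$-PS queue. We assume throughout the stability condition
$$
\alpha:=\rho\,\E(B)<1 .
$$
The quantity of interest is the time $\Omega$ from the arrival of a batch in the stationary queue until all of its jobs have left.

For an individual job, the conditional mean sojourn time was studied in \cite{Klein71}. The distribution was found in \cite{GQS} for geometric batches, that is, for $q_b=(1-q)q^{b-1}$. For a whole geometric batch, an approximation was proposed in \cite{itc31}, and the exact problem was reduced in \cite{partII} to an infinite triangular linear system. Guillemin, Simonian, Nasri and Quintuna Rodriguez then computed the Laplace transform of $\Omega$ \cite[Proposition~6]{GSNQ}. Their result is restated as Theorem~1 of \cite{asymp}, where it is used to study the tail of $\Omega$.

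The proof in \cite{GSNQ} is the only one we know. It starts from a partial differential equation containing an unknown boundary function. Analyticity at the origin gives the triangular system for the coefficients of this function. The entries of the system are reduced to hypergeometric polynomials, the system is solved by the inversion formula of \cite{NSG}, and the resulting series is summed. The procedure is then carried out a second time to obtain the mean.

Our aim is to prove the same result without any of these steps. We solve directly the recurrence satisfied by the conditional transforms, for every batch size distribution and every $s$ with $\Re(s)\geq0$. If the batch has $b$ jobs and finds $n$ others, the transform of its sojourn time is
$$
\int_1^\infty \frac{b\,y^n(y-1)^{b-1}}{z(y)^{n+b+1}}\,dy,
$$
where $z$ solves a first order differential equation. For geometric batches, summing over $n$ and $b$ gives $\E(e^{-s\Omega})$ as a single integral, which has an elementary integrand after a change of variable when $s>0$. We then show that this integral is the expression of \cite{GSNQ}. The integrals in that expression contain non-integer powers; we establish them for $s>0$, and for other $s$ they are understood by analytic continuation. For the mean, we obtain a closed form in place of the longer expression in \cite[Proposition~7]{GSNQ}.

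The integral above was suggested by the classical decomposition of a processor sharing sojourn time into independent branching contributions; see Yashkov \cite{Yashkov}, Ott \cite{Ott}, Rege and Sengupta \cite{RS} and, for batch arrivals, Grishechkin \cite{Grish}. No result of these papers is used in the proofs. From \cite{GSNQ,partII} we keep the notation and three elementary steps, all proved again below: the recurrence, an integration along characteristics, and the final averaging. The integration along characteristics serves only to put the answer in the form given in \cite{GSNQ}.

Section~\ref{Sec:Rec} solves the recurrence. Section~\ref{Sec:Geo} computes the generating functions for geometric batches. The Laplace transform and the mean of $\Omega$ are obtained in Section~\ref{Sec:Batch}, and Section~\ref{Sec:Concl} concludes.

\section{Notation and solution of the recurrence relations}
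\label{Sec:Rec}

In this section the batch size distribution is arbitrary, with generating function $\beta(w)=\sum_{m\geq1}q_mw^m$. Let $\Omega_{n,b}$ be the sojourn time of a tagged batch of $b\geq1$ jobs which finds $n\geq0$ jobs in the queue. It is almost surely finite by stability. For $\Re(s)\geq0$, set
$$
e_{n,b}=\E\left(e^{-s\Omega_{n,b}}\right),\qquad \sigma=1+\rho+s .
$$
The dependence on $s$ is usually left implicit. Every array indexed by $(n,b)$ is taken to be zero for $n=-1$ and for $b=0$.

\begin{lemma}
\label{lem:rec}
For $\Re(s)\geq 0$, $n\geq0$ and $b\geq1$,
\begin{equation}
\label{rec}
(n+b)\Big(\sigma e_{n,b}-\rho\sum_{m\geq1}q_m e_{n+m,b}\Big)=n\,e_{n-1,b}+b\,e_{n,b-1}+\one_{\{b=1\}} .
\end{equation}
If $s\neq0$, this system has no other bounded solution.
\end{lemma}

\begin{proof}
In state $(n,b)$, a tagged job leaves at rate $b/(n+b)$, another job leaves at rate $n/(n+b)$, and $m$ new jobs arrive at rate $\rho q_m$. When $b=1$, an event of the first kind ends the sojourn. Conditioning on the first event gives \eqref{rec}.

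The difference $d$ of two bounded solutions satisfies $|\sigma|\sup|d_{n,b}|\leq(1+\rho)\sup|d_{n,b}|$. Since $|\sigma|>1+\rho$ for $s\neq0$, we get $d=0$.
\end{proof}

Let $z=z(y)$, $y\geq1$, be the solution of
\begin{equation}
\label{ode}
z'=\sigma-\rho\,\beta(y/z),\qquad z(1)=1,\qquad \Re(z)\geq y .
\end{equation}
This solution exists and is unique. Indeed, in the region $\Re(z)\geq y\geq1$, the right-hand side has real part at least $1$ and is Lipschitz in $z$ with constant $\alpha$. The Picard iterates started from $z(y)=y$ therefore stay in this region and converge on every bounded interval. The solution is real for real $s$, and $z(y)=y$ for $s=0$.

\begin{prop}
\label{prop:key}
For any batch size distribution with $\alpha<1$, and for $\Re(s)\geq0$, $n\geq0$ and $b\geq1$,
\begin{equation}
\label{key}
e_{n,b}=\int_1^\infty \frac{b\,y^n(y-1)^{b-1}}{z(y)^{n+b+1}}\,dy .
\end{equation}
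\end{prop}

\begin{proof}
Let $h_{n,b}(y)$ be the integrand. Since $|z|\geq y$,
$$
|h_{n,b}(y)|\leq \frac{b(y-1)^{b-1}}{y^{b+1}}=\frac{d}{dy}\Big(1-\frac1y\Big)^b .
$$
The integrals are thus bounded by $1$ in modulus. They equal $1$ when $s=0$, which settles that case.

We have $h_{n+m,b}=(y/z)^mh_{n,b}$, so \eqref{ode} gives $z'h_{n,b}=\sigma h_{n,b}-\rho\sum_m q_mh_{n+m,b}$. Differentiating the product $zh_{n,b}=b\,y^n(y-1)^{b-1}z^{-n-b}$, we obtain
$$
(zh_{n,b})'=n\,h_{n-1,b}+b\,h_{n,b-1}-(n+b)\Big(\sigma h_{n,b}-\rho\sum_{m\geq1}q_mh_{n+m,b}\Big).
$$
This product equals $\one_{\{b=1\}}$ at $y=1$, and its modulus is at most $b/y$. Integrating over $[1,\infty)$ shows that the integrals satisfy \eqref{rec}, and Lemma~\ref{lem:rec} completes the proof.
\end{proof}

\section{Generating functions for geometric batch sizes}
\label{Sec:Geo}

We now take $q_b=(1-q)q^{b-1}$ with $0<q<1-\rho$, so that $\alpha=\rho/(1-q)$. For $\Re(s)\geq0$ and $|u|,|v|<1$, define
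$$
E(u,v)=\sum_{n\geq0}\sum_{b\geq1}e_{n,b}u^nv^b,\qquad F(u,v)=\frac{E(u,v)-E(q,v)}{u-q},
$$
where $F$ is extended by continuity to $u=q$. Because $|e_{n,b}|\leq1$, both functions are continuous in $(s,u,v)$, analytic in $(u,v)$, and jointly analytic when $\Re(s)>0$. Summing \eqref{key} gives
\begin{equation}
\label{Eint}
E(u,v)=\int_1^\infty\frac{vz\,dy}{(z-uy)(z-vy+v)^2},\qquad \Re(s)\geq0 .
\end{equation}

\subsection{Solution of the differential equation}

Let $s>0$ and
$$
P(u)=(u-q)(u-\sigma)+\rho(1-q).
$$
Since $P(q)>0$ and $P(1)=-s(1-q)<0$, the roots of $P$ satisfy $q<U^-<1<U^+$. We write $\Delta=U^+-U^-$.

\begin{lemma}
\label{lem:exp}
For $s>0$, the graph of $z$ has a parametrization by $t\in[0,\infty)$ such that $dy/dt=z-qy$ and, for every $v$,
\begin{equation}
\label{param}
\Delta\,(z-vy)=(1-U^-)(U^+-v)e^{(U^+-q)t}+(U^+-1)(U^--v)e^{(U^--q)t}.
\end{equation}
\end{lemma}

\begin{proof}
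Put $t=\int_1^y d\eta/(z(\eta)-q\eta)$. As $y\leq z\leq\sigma y$, this increases from $0$ to $\infty$. Since $\beta(y/z)=(1-q)y/(z-qy)$, Equation~\eqref{ode} becomes the linear system
$$
\frac{dy}{dt}=z-qy,\qquad \frac{dz}{dt}=\sigma(z-qy)-\rho(1-q)y .
$$
The relations $\sigma-U^\mp=U^\pm-q$ and $(U^+-q)(U^--q)=\rho(1-q)$ give
$$
\frac{d}{dt}(z-U^\mp y)=(U^\pm-q)(z-U^\mp y).
$$
Hence $z-U^\mp y=(1-U^\mp)e^{(U^\pm-q)t}$, and \eqref{param} is a linear combination of these two identities.
\end{proof}

\subsection{The function $E(q,v)$}

Equations \eqref{Eint} and \eqref{param} determine $E$ and $F$ explicitly. The rest of this section rewrites them in the form of \cite[Propositions~4 and~5]{GSNQ}. For $s>0$, set
$$
\nu=\frac{U^+-q}{\Delta}>1,\qquad x=\frac{\Delta}{U^+},\qquad Q_0(v)=U^+U^--qv .
$$
The constants $C^-$ and $C^+$ of \cite{GSNQ} are $\nu$ and $1-\nu$. For $0\leq\xi<1$ and $0<v<U^-$, set
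$$
R(\xi)=\Big|1-\frac{\xi}{U^-}\Big|^{\nu-1}\Big(1-\frac{\xi}{U^+}\Big)^{-\nu},\qquad X(v)=\frac{-U^+v}{P(v)R(v)}<0 .
$$
Their logarithmic derivatives are given, for $\xi\neq U^-$, by
\begin{equation}
\label{logder}
\frac{R'(\xi)}{R(\xi)}=\frac{q-\xi}{P(\xi)},\qquad \frac{vX'(v)}{X(v)}=\frac{Q_0(v)}{P(v)} .
\end{equation}

For $w\leq0$, let $\Theta(w)$ be the unique root $\theta\in(0,1]$ of
$$
1-\theta+w\theta^\nu=0 .
$$
The left-hand side has a negative derivative in $\theta$. Hence $\Theta$ is analytic, and it is the branch with $\Theta(0)=1$. With $D(\theta)=\nu+(1-\nu)\theta$, define
$$
S(\theta)=\frac{1-\theta}{D(\theta)},\qquad \Psi_0(\theta)=\frac{\theta(1-\theta)}{D(\theta)^3},
$$
$$
\Psi_1(\theta)=\frac{\theta(1-\theta)\left(1-2\theta-(1-\nu)(1-\theta^2)\right)}{D(\theta)^5}.
$$
For $\Psi$ equal to any of these three functions, put
$$
I_\Psi(v)=\frac1\Delta\int_0^{U^-}\Psi\big(\Theta(xR(\xi)X(v))\big)\frac{d\xi}{1-\xi}.
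$$
Implicit differentiation gives $w\Theta'=-\Theta S(\Theta)$. We also have $\theta SS'=-\Psi_0$ and $\theta S\Psi_0'=\Psi_1$. By \eqref{logder}, differentiation under the integral sign therefore yields
\begin{equation}
\label{derI}
vI_S'(v)=\frac{Q_0(v)}{P(v)}I_{\Psi_0}(v),\qquad vI_{\Psi_0}'(v)=-\frac{Q_0(v)}{P(v)}I_{\Psi_1}(v).
\end{equation}

The next formula is the one obtained in \cite{GSNQ} from the triangular system. Here it results from a change of variable.

\begin{prop}
\label{prop:E}
For $s>0$ and $0<v<U^-$,
\begin{equation}
\label{Eq}
E(q,v)=\frac{Q_0(v)}{(U^+-U^-)P(v)}\int_0^{U^-}\Psi_0\big(\Theta(xR(\xi)X(v))\big)\frac{d\xi}{1-\xi}.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{Eint} and Lemma~\ref{lem:exp},
$$
E(q,v)=\int_0^\infty\frac{vz\,dt}{(z-vy+v)^2}=v\frac{d}{dv}\int_0^\infty\frac{v\,dt}{z-vy+v}.
$$
The differentiation is legitimate because $z-vy+v\geq(1-v)z$ and $z$ grows exponentially in $t$. In view of \eqref{derI}, it is enough to show that the last integral equals $I_S(v)$.

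Put $f=(U^+-v)e^{\nu\Delta t}$ and $g=(U^--v)e^{(\nu-1)\Delta t}$, so that $f>g>0$. Define
$$
\xi=U^--\Delta\,\frac{g+v}{f-g},\qquad \theta=\frac{g(f+v)}{f(g+v)}=1-\frac{v(f-g)}{f(g+v)}\in(0,1).
$$
Then
\begin{equation}
\label{xi}
U^+-\xi=\Delta\,\frac{f+v}{f-g},\qquad 1-\xi=\Delta\,\frac{z-vy+v}{f-g},
\end{equation}
the second identity by \eqref{param}. Moreover,
\begin{equation}
\label{dxi}
\frac{d\xi}{dt}=\Delta^2\,\frac{\nu f(g+v)+(1-\nu)g(f+v)}{(f-g)^2}=\Delta^2\,\frac{f(g+v)}{(f-g)^2}\,D(\theta)>0 .
\end{equation}
Thus $\xi$ increases from $0$ to $U^-$ as $t$ goes from $0$ to $\infty$. Since $f^{\nu-1}g^{-\nu}$ does not depend on $t$,
\begin{align*}
xR(\xi)X(v)&=-v\Delta\,\frac{(U^--\xi)^{\nu-1}}{(U^+-\xi)^{\nu}}\,\frac{(U^+-v)^{\nu-1}}{(U^--v)^{\nu}}\\
&=-v(f-g)\,\frac{(g+v)^{\nu-1}}{(f+v)^\nu}\,\frac{f^{\nu-1}}{g^\nu}=\frac{\theta-1}{\theta^\nu}.
\end{align*}
This says that $\theta=\Theta(xR(\xi)X(v))$. Finally, \eqref{xi} and \eqref{dxi} give
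$$
\frac1\Delta\,\frac{1-\theta}{D(\theta)}\,\frac{d\xi}{1-\xi}=\frac{v\,dt}{z-vy+v},
$$
and integration proves the claim.
\end{proof}

\subsection{The function $F(u,v)$}

The coefficient of $u^nv^b$ in $F$ is $\sum_{m\geq1}q^{m-1}e_{n+m,b}$. For $\Re(s)\geq0$, the recurrence \eqref{rec} can therefore be written
\begin{equation}
\label{sumrec}
(u\partial_u+v\partial_v)\big(\sigma E-\rho(1-q)F\big)=u\partial_u(uE)+v\partial_v(vE)+\frac{v}{1-u}.
\end{equation}
As in \cite{GSNQ}, one integration of this identity expresses $F$ in terms of $E(q,\cdot)$.

\begin{prop}
\label{prop:F}
For $s>0$, $0<v<U^-$ and $v<u<1$ with $u\neq U^-$,
\begin{equation}
\label{Fuv}
F(u,v)=\frac{u}{(u-v)P(u)}\int_u^{U^-}\big(1-Z(\xi)\big)\,L\big(\xi,\xi Z(\xi)\big)\frac{d\xi}{\xi},
\end{equation}
where $Z(\xi)=vR(\xi)/\big((u-v)R(u)+vR(\xi)\big)$ and the function $L$ is given by
\begin{equation}
\label{L}
L(u,v)=\frac{v}{1-u}+\Big(u\frac{Q_0(v)}{P(v)}+v\frac{Q_1(v)}{P(v)^2}\Big)I_{\Psi_0}(v)+(\sigma-v)\frac{Q_0(v)^2}{P(v)^2}I_{\Psi_1}(v),
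\end{equation}
with
$$
Q_1(v)=(q^2-U^+U^-)v^2+2U^+U^-(\sigma-q)v-U^+U^-(\sigma^2-U^+U^-).
$$
\end{prop}

\begin{proof}
For $|u|,|v|<1$, set
$$
L(u,v)=\frac{v}{1-u}+(u+v)E(q,v)-v(\sigma-v)\partial_vE(q,v).
$$
For $0<v<U^-$, this agrees with \eqref{L} by \eqref{Eq}, \eqref{derI} and the polynomial identity $Q_1=Q_0P+(\sigma-v)(qP+Q_0P')$.

Substitute $E(u,v)=E(q,v)+(u-q)F(u,v)$ in \eqref{sumrec}, and write $G(u,v)=P(u)F(u,v)$. For $u\neq U^-$ we get
$$
u\,\partial_uG+v\Big(1-\frac{(u-q)(u-v)}{P(u)}\Big)\partial_vG+\frac{v(u-q)}{P(u)}\,G=-L .
$$
By \eqref{logder}, $Z'=-Z(1-Z)(\xi-q)/P(\xi)$. At the point $(\xi,\xi Z)$, the last equation thus reads
$$
\frac{d}{d\xi}\Big[(1-Z)\,G(\xi,\xi Z)\Big]=-\frac{1-Z}{\xi}\,L(\xi,\xi Z).
$$
The bracket equals $(1-v/u)P(u)F(u,v)$ at $\xi=u$ and vanishes at $\xi=U^-$. This gives \eqref{Fuv}.

It remains to check that \eqref{L} applies along the path, that is, $0<\xi Z(\xi)<U^-$ for $\xi$ strictly between $u$ and $U^-$. If $u<U^-$, this follows from $0<Z<1$. If $u>U^-$, then $Z$ increases on $(U^-,u]$, so $0<\xi Z(\xi)\leq uZ(u)=v$.
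\end{proof}

Since $\sigma=U^++U^--q$, the three terms of \eqref{L} produce exactly the three integrals of \cite[Equation~(33)]{GSNQ}.

Propositions~\ref{prop:E} and~\ref{prop:F} are stated on real open sets, where no choice of branch arises. By the identity theorem, $E(q,v)$ and $F(u,v)$ are the unique analytic continuations of the right-hand sides to $\Re(s)>0$, $|u|,|v|<1$, and their values for $\Re(s)=0$ follow by continuity. This is the meaning we give to \eqref{Eq} and \eqref{Fuv} outside the real sets. Equation~\eqref{Eint} represents the continuation everywhere by a convergent integral.

\section{Sojourn time of a batch}
\label{Sec:Batch}

\subsection{Laplace transform}

Since arrivals are Poisson, the number $N$ of jobs found by the tagged batch has the stationary distribution $(p_n)$ of the queue length. It is independent of the size of the batch. For geometric batches, the balance of flows between $\{0,\dots,n\}$ and its complement reads $p_{n+1}=\rho\sum_{k\leq n}p_kq^{n-k}$. Hence
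\begin{equation}
\label{stat}
p_0=1-\alpha,\qquad p_n=(1-\alpha)\rho(\rho+q)^{n-1}\quad(n\geq1).
\end{equation}
We can now prove the main result. Its second formula is \cite[Proposition~6]{GSNQ}.

\begin{prop}
\label{prop:main}
Let the batch size be geometric with $0<q<1-\rho$. For $\Re(s)\geq0$,
\begin{equation}
\label{single}
\E(e^{-s\Omega})=(1-\rho-q)\int_1^\infty\frac{(z-qy)\,dy}{(z-(\rho+q)y)(z-qy+q)^2}
\end{equation}
and
\begin{multline}
\label{main}
\E(e^{-s\Omega})=\frac{1-\rho-q}{q(\rho+q)}\bigg(\rho^2F(\rho+q,q)\\
+\frac{q^3+\rho\big(qs+\rho+2q(1-q)\big)E(q,q)}{q+\rho+qs-q^2}\bigg).
\end{multline}
The values $E(q,q)$ and $F(\rho+q,q)$ are given by \eqref{Eq} and \eqref{Fuv} for $s>0$, and by the continuation of these expressions for the other values of $s$.
\end{prop}

\begin{proof}
By \eqref{stat},
\begin{equation}
\label{avg}
\E(e^{-s\Omega})=\sum_{n,b}p_nq_be_{n,b}=\frac{1-\rho-q}{q(\rho+q)}\big(\rho E(\rho+q,q)+qE(0,q)\big).
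\end{equation}
Inserting \eqref{Eint} gives \eqref{single}.

Next, set $u=0$ in \eqref{sumrec}, divide by $v$ and integrate from $v=0$. We obtain
$$
(\sigma-v)E(0,v)-\rho(1-q)F(0,v)=v .
$$
Take $v=q$ and use $qF(0,q)=E(q,q)-E(0,q)$. This gives
$$
E(0,q)=\frac{q^2+\rho(1-q)E(q,q)}{q+\rho+qs-q^2},
$$
where the denominator has a positive real part. Together with $E(\rho+q,q)=E(q,q)+\rho F(\rho+q,q)$, it turns \eqref{avg} into \eqref{main}.

Finally, for $s>0$ we have $P(\rho+q)=-\rho s<0$, and so $q<U^-<\rho+q<1$. Propositions~\ref{prop:E} and~\ref{prop:F} therefore apply with $u=\rho+q$ and $v=q$.
\end{proof}

For $s>0$, Lemma~\ref{lem:exp} makes \eqref{single} fully explicit. With $\dot y=dy/dt$,
\begin{gather*}
\E(e^{-s\Omega})=(1-\rho-q)\int_0^\infty\frac{\dot y^2\,dt}{(\dot y-\rho y)(\dot y+q)^2},\\
y(t)=\frac{(1-U^-)e^{(U^+-q)t}+(U^+-1)e^{(U^--q)t}}{U^+-U^-}.
\end{gather*}
This form does not depend on Propositions~\ref{prop:E} and~\ref{prop:F}.

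\subsection{Mean value}

The mean follows by differentiating \eqref{key} at $s=0$. Put
$$
c_0=1,\qquad c_b=\prod_{k=1}^b\frac{k}{k+1-\alpha}=b\int_0^1r^{1-\alpha}(1-r)^{b-1}dr\quad(b\geq1).
$$

\begin{prop}
\label{prop:mean}
For any batch size distribution with $\alpha<1$,
\begin{equation}
\label{condmean}
\E(\Omega_{n,b})=(n+b+1)\,\frac{1-c_b}{1-\alpha}.
\end{equation}
For geometric batches, where $\alpha=\rho/(1-q)$,
\begin{equation}
\label{mean}
\E(\Omega)=\frac{1}{(1-\alpha)^2}\Big(\frac{1}{1-q}-\alpha\,{}_2F_1(1,2;3-\alpha;q)\Big),
\end{equation}
with ${}_2F_1$ the Gauss hypergeometric series.
\end{prop}

\begin{proof}
Let $s>0$ and $\delta=(z-y)/s$, which is positive for $y>1$. By \eqref{ode}, $\delta(1)=0$ and $\delta'=1+a\delta$, where
$$
0\leq a(y):=\rho\,\frac{1-\beta(y/z)}{z-y}\leq\frac{\alpha}{y}.
$$
Hence
$$
\delta(y)=\int_1^y\exp\Big(\int_\eta^y a\Big)d\eta\leq\int_1^y\Big(\frac y\eta\Big)^\alpha d\eta=\frac{y-y^\alpha}{1-\alpha}.
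$$
As $s\downarrow0$, this bound shows that $z\to y$. It follows that $a\to\alpha/y$, and then that $\delta$ tends to its bound. By \eqref{key},
$$
\frac{1-e_{n,b}}{s}=\int_1^\infty\frac{1-(y/z)^{n+b+1}}{s}\;d\Big(1-\frac1y\Big)^b .
$$
The integrand lies between $0$ and $(n+b+1)/(1-\alpha)$, and it converges to $(n+b+1)(1-y^{\alpha-1})/(1-\alpha)$. Dominated convergence and the substitution $r=1/y$ give \eqref{condmean}.

Now let $B$ be geometric. The relation $(b+1-\alpha)c_b=bc_{b-1}$ gives
$$
\E\big((B+1-\alpha)c_B\big)=1-q+q\,\E\big((B+1)c_B\big),
$$
that is, $\E((B+1)c_B)=1+\alpha\E(c_B)/(1-q)$. By \eqref{stat}, $\E(N)=\alpha/((1-q)(1-\alpha))$. Averaging \eqref{condmean} over $N$ and $B$, we find
$$
\E(\Omega)=\frac{1-\alpha(2-\alpha)\E(c_B)}{(1-q)(1-\alpha)^2}.
$$
Term by term, $(2-\alpha)\E(c_B)=(1-q)\,{}_2F_1(1,2;3-\alpha;q)$, and \eqref{mean} follows.
\end{proof}

For single arrivals, \eqref{condmean} reduces to the classical value $(n+2)/(2-\rho)$; see \cite{SJ}. In \cite[Proposition~7]{GSNQ}, the mean is written with an Appell function and iterated integrals involving $\Theta$. We do not rederive that expression, which \eqref{mean} replaces. A reader comparing the two should allow for misprints in it: for instance, the factor multiplying $\Omega_1$ in Equation~(43) of \cite{GSNQ} is absent from Equation~(46).

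\section{Conclusion}
\label{Sec:Concl}

The recurrence for the conditional sojourn times of a batch is solved by the integral \eqref{key}, for every batch size distribution under which the queue is stable. The geometric assumption is what makes the differential equation \eqref{ode} linear after a change of parameter. In that case the boundary function $E(q,v)$, which was the main difficulty in \cite{GSNQ}, is known from the start, and no infinite triangular system has to be inverted. The Laplace transform of $\Omega$ is then a single integral, and its mean involves a single hypergeometric series.

\end{document}
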